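# Counting Causes from Power Spectra in Generic Nonlinear Networks with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral independence criterion tells cause from effect using only two power spectra, when the effect is a noise-free linear filtering of the cause. We prove that power spectra determine causal ancestry in a nonparametric class of nonlinear networks with noise, feedback and an unknown finite number of hidden nodes. Each node is a scalar first-order autoregression, made of a stable nonzero linear self-term, a bounded nonlinear function of itself and its parents, and independent Gaussian noise. The nonlinear functions are drawn independently, as nondegenerate random series with random amplitudes.

Almost surely, the power spectra of a set of nodes with $D\ge1$ common ancestors have $\ell^{D+o(1)}$ common poles in the annulus $e^{-\ell}\le|z|<1$. They have finitely many if there is no common ancestor. Thus one spectrum gives the number of ancestors of a node, and two spectra distinguish one-way influence, feedback, a common cause and independence. The recordings need not be simultaneous. Unknown fixed nonlinear sensors, rational filters, measurement noise with rational spectrum and a common subsampling are allowed. These are identifiability results, and no sample-size rates are claimed.

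## 1 INTRODUCTION

Suppose that we are given the power spectra of two stationary time series and nothing else. We would like to know whether one series drives the other, whether they drive each other, or whether something unobserved drives both.

Two examples show how this can happen. Two brain areas may be recorded in different sessions, so that no cross-correlation is available. Or they may be recorded together, but through sensors with different unknown delays and response functions, so that the time order of the recordings is unreliable. In both cases the dynamics are nonlinear and most of the system is hidden.

The Spectral Independence Criterion (SIC) [1, 2] shows that the question is not hopeless. It rests on the postulate of independence of cause and mechanism (ICM), and orients a pair of series related by a linear time-invariant filter. The thesis [1] also shows that strong noise misleads the rule, and it leaves nonlinear dynamics as an open problem.

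We consider finite networks of the form

$$X^v_{t+1}=a_vX^v_t+f_v\big(X_t^{\mathrm{pa}(v)}\big)+\sigma_vN^v_{t+1},\qquad v\in V. \tag{1}$$

Here $0<|a_v|<1$, $\sigma_v>0$, the $f_v$ are bounded and continuous, and the $N^v_t$ are independent standard Gaussians. Every node is one of its own parents, and cycles are allowed. We express ICM by drawing the $f_v$ independently from nondegenerate priors (Postulate 1).

The power spectrum of a node $v$ then continues meromorphically into the punctured unit disc. Let $\mathcal P_v$ be its set of poles there. Our main result, Theorem 4, states that almost surely, for every nonempty set $O$ of nodes,

$$\lim_{\ell\to\infty}\frac{\log\Big(1+\#\big\{\lambda\in\bigcap_{v\in O}\mathcal P_v:\ |\lambda|\ge e^{-\ell}\big\}\Big)}{\log\ell}=\text{number of common ancestors of }O.$$

The right side includes hidden nodes. Moreover, $u$ is an ancestor of $v$ exactly when all but finitely many poles of $u$ are poles of $v$.

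### 1.1 Outline

Section 2 collects terminology and tools, and Section 3 reviews earlier work. Section 4 motivates and states our assumptions. Section 5 relates poles to the eigenvalues of a transfer operator. Section 6 counts these eigenvalues, shows that they are simple, and shows that each is visible downstream. Section 7 gives the resulting inference rule, and Section 8 discusses its limits.

## 2 BASIC TERMINOLOGY AND PRELIMINARIES

This section fixes notation and lists the standard results used later. The letters $c,C$ denote positive constants that may change from line to line.

### 2.1 Graphs and spectra

Let $G$ be a finite directed graph on $V$ with $v\in\mathrm{pa}(v)$ for all $v$. The set $\mathrm{an}(v)$ of *ancestors* consists of the nodes with a directed path to $v$, including $v$. A set is *ancestral* if it contains the parents of all its members. Intersections of ancestral sets are ancestral.

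For a stationary process $Y$ with autocovariance $C_Y$, we write the spectral density function (SDF) as $S_Y(z)=\sum_\tau C_Y(\tau)z^{-\tau}$, where $z=e^{2\pi i\nu}$. If it continues meromorphically to $\mathbb C\setminus\{0\}$, its *pole set* is its set of poles in $0<|z|<1$.

**Definition 1. (Counting dimension)** For a subset $\mathcal P$ of the punctured unit disc, put
$$\mathcal N(\mathcal P,\ell)=\#\{\lambda\in\mathcal P:|\lambda|\ge e^{-\ell}\},\qquad \dim\mathcal P=\lim_{\ell\to\infty}\frac{\log(1+\mathcal N(\mathcal P,\ell))}{\log \ell},$$
when the limit exists. Adding or removing finitely many points does not change the dimension.

### 2.2 Hermite polynomials

Let $\gamma$ be the standard Gaussian measure, on $\mathbb R$ or on $\mathbb R^V$. We use the complex space $L^2=L^2(\gamma)$ and the bilinear pairing $\langle\rho,\varphi\rangle=\int\rho\varphi\,d\gamma$. The orthonormal Hermite polynomials are $H_k$, with $k\in\mathbb N^V$ in several variables.

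Mehler's formula gives two identities. First, the density of $N(y,1-a^2)$ with respect to $\gamma$ is
$$p_y=\sum_{k\ge0}a^kH_k(y/a)\,H_k. \tag{2}$$
Second, for $0<b<1$ and $z\in\mathbb C$,
$$\sum_{k\ge0}b^k|H_k(z)|^2=\frac1{\sqrt{1-b^2}}\exp\Big(\frac{b(\operatorname{Re}z)^2}{1+b}+\frac{b(\operatorname{Im}z)^2}{1-b}\Big). \tag{3}$$

Polynomials are dense in $L^2$. Hence any finite linearly independent family $(\varphi_i)$ in $L^2$ has a *dual family* of polynomials $(u_i)$, with $\langle u_i,\varphi_j\rangle=\delta_{ij}$. It can be taken real if the $\varphi_i$ are real.

### 2.3 Operators and holomorphic functions

Multiplicities of eigenvalues are always algebraic. We use the following facts about operators on Hilbert spaces [17, 18].

* If $A$ is compact, then $AB$ and $BA$ have the same nonzero eigenvalues and multiplicities. The same holds for a compact operator and its transpose.
* Let $\Delta$ be a disc. The operators $L$ with no spectrum on $\partial\Delta$, and whose Riesz projection $P_\Delta=\frac1{2\pi i}\oint_{\partial\Delta}(z-L)^{-1}dz$ has a given finite rank, form an open set. On this set $P_\Delta$ and $\operatorname{tr}(L^jP_\Delta)$ are holomorphic in $L$.
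* (Weyl's inequality) The eigenvalues and singular values of a compact operator, in order of decreasing modulus, satisfy $\prod_{j\le n}|\lambda_j|\le\prod_{j\le n}s_j$.
* The $n$-th elementary symmetric function of the eigenvalues is a continuous polynomial on the trace class.

We also need a standard consequence of Harnack's inequality.

**Lemma 1.** There is an absolute constant $C_0$ such that every holomorphic $F$ on the unit disc with $|F|\le1$ and $F(0)\ne0$ satisfies
$$\int_{-1/2}^{1/2}\log\frac1{|F(t)|}\,dt\le C_0\log\frac1{|F(0)|}.$$

*Proof.* By Blaschke factorization, $\log(1/|F|)$ is a nonnegative harmonic function plus the sum of $\log|(1-\bar zt)/(t-z)|$ over the zeros $z$ of $F$. It suffices to prove the inequality for each term. For the harmonic term, and for zeros with $|z|\ge3/4$, it follows from Harnack's inequality in $|t|<3/4$. For $|z|<3/4$ the integral is bounded uniformly, and the value at $0$ is at least $\log(4/3)$. ∎

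## 3 EARLIER APPROACHES TO CAUSAL INFERENCE FOR TIME SERIES

We review the methods closest to ours, and then the sources of our techniques.

### 3.1 Methods based on ICM

Janzing and Schölkopf [4] formulated ICM in terms of algorithmic information. SIC [1, 2] specializes it to filters, by postulating that the squared gain is uncorrelated with the input spectrum across frequencies. Besserve et al. [3] proved that the resulting rule is correct with probability tending to one for long random FIR filters. These guarantees concern two series, a linear mechanism and no hidden cause. The idea of inferring causation from marginal spectra alone comes from this line of work.

### 3.2 Methods based on joint recordings

Granger causality [5] and the nonlinear method TiMINo [6] use the joint law of the series. For linear autoregressions, hidden components can be treated under further conditions [7, 8], again from joint recordings.

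For deterministic systems, delay embedding leads to cross mapping [9] and to the dimensional causality of Benkő et al. [10]. The latter distinguishes the possible relations between two systems by comparing the dimensions of their attractors with that of the joint attractor. It needs simultaneous recordings, and its authors name stochastic systems as a future direction. Our Corollary 2 is modelled on their classification, with a different notion of dimension.

### 3.3 Resonances

Poles of power spectra are known to be eigenvalues of transfer operators, called Ruelle–Pollicott resonances [11]. Chekroun et al. [12] give the corresponding decompositions for stochastic systems. The coefficients in such decompositions depend on the observable and may vanish. We must show that none vanishes for a fixed sensor at one node, while perturbing the dynamics only along the edges of $G$.

To count eigenvalues we propagate a lower bound from an explicit example by subharmonicity. This is the method of Christiansen [13], applied to transfer operators by Bandtlow and Naud [14]. Generic simplicity has a classical precedent in Uhlenbeck [15]. The rapid switching in Lemma 4 is the chattering construction of control theory [16], and the last step of that lemma is a line-probing argument as in the theory of prevalence [19].

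## 4 ICM FOR NONLINEAR SYSTEMS

We explain the idea through two examples and then state the assumptions.

### 4.1 Motivating examples

**Example 1. (A linear pair)** Let $X^u$ be an AR(1) process with coefficient $a_u$ that linearly drives an AR(1) process $X^v$ with coefficient $a_v$. Barring coincidences, the pole sets are $\{a_u\}$ and $\{a_u,a_v\}$. The effect inherits the pole of the cause and adds its own. This asymmetry is fragile, because rational measurement filters can turn any two positive rational spectra into any two others.

**Example 2. (A nonlinear function of $d$ causes)** Let $X^1,\dots,X^d$ be independent Gaussian AR(1) processes with unit variance and nonzero coefficients $a_i$. Let $Z_t=F(X_t)$, where $F=\sum_kF_kH_k$. Then
$$C_Z(\tau)=\sum_{k\ne0}F_k^2\,\big(a_1^{k_1}\cdots a_d^{k_d}\big)^{|\tau|}.$$
If no $F_k$ vanishes and the products are distinct, the poles correspond to the nonzero points of $\mathbb N^d$. The pole set then has dimension $d$, and no rational filter can change this.

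In a coupled nonlinear network there is no such formula for the poles. We will show that the inheritance in Example 1 and the count in Example 2 both survive.

### 4.2 Independent mechanisms

Call a sequence of bounded functions on $\mathbb R^n$ *total* if no nonzero Lebesgue integrable function is orthogonal to all of them. An example is the family of all $\cos(k\cdot x)$ and $\sin(k\cdot x)$ with $k\in\mathbb Q^n$.

**Postulate 1. (ICM for nonlinear networks)** The mechanisms in (1) are drawn once, independently of the noise, as
$$f_v=R_v\Big(f_v^0+\sum_{j\ge1}\xi_{v,j}\,e_{v,j}\Big),$$
where:

1. $f^0_v$ and $e_{v,j}$ are fixed real bounded continuous functions on $\mathbb R^{\mathrm{pa}(v)}$, and $(e_{v,j})_j$ is total;
2. the real random variables $R_v$ and $\xi_{v,j}$ are all independent, each $R_v$ has a density, and each $\xi_{v,j}$ has no atoms;
3. $\sum_j|\xi_{v,j}|\,\|e_{v,j}\|_\infty<\infty$ almost surely.

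Such a prior can be concentrated arbitrarily close to any given bounded continuous $f^0$. The coupling need not be weak, and the noise may be arbitrarily small. Spectra always refer to the stationary process for the realized mechanisms; we never average over the prior.

### 4.3 Measurements

**Definition 2. (Recordings)** A *sensor* is a Borel function $\psi:\mathbb R\to\mathbb R$ of at most polynomial growth that is not almost everywhere constant. A *recording* of node $v$ with sensor $\psi_v$ is a process
$$Y^v_t=\big(h^v*\psi_v(X^v)\big)_{qt}+W^v_t .$$
Here $h^v$ is a nonzero real summable filter with rational transfer function. The noise $W^v$ is stationary, is uncorrelated with $\psi_v(X^v)$, and has a rational SDF, possibly zero. The subsampling factor $q\ge1$ is an integer common to all nodes.

This includes direct observation, one-bit thresholding, arbitrary integer delays, stable IIR filters and ARMA measurement noise.

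## 5 POWER SPECTRA AND TRANSFER OPERATORS

In this section we attach a compact operator to the network and express the SDFs through its resolvent. It will be useful to allow transition kernels that are neither Gaussian nor positive.

By rescaling the coordinates, which preserves all assumptions, we take $\sigma_v^2=1-a_v^2$. Put $d=|V|$.

### 5.1 Kernels

Fix $\theta$ with $\max_v|a_v|<\theta<1$. Let $E_1$ be the Hilbert space of functions on $\mathbb R$ with orthonormal basis $(\theta^kH_k)$. Let $E=\bigotimes_{v\in V}E_1$, with orthonormal basis $(\theta^{|k|}H_k)_{k\in\mathbb N^V}$. The inclusion $J:E\to L^2$ has singular values $\theta^{|k|}$, so
$$s_n(J)\le Ce^{-cn^{1/d}}. \tag{4}$$

For a sensor $\psi$ at node $v$, let $M_\psi:E\to L^2$ be multiplication by $\psi(x_v)$. By the three-term recurrence, $\|\psi H_k\|_{L^2}$ grows at most polynomially in $|k|$. Hence $M_\psi$ is Hilbert–Schmidt.

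Put $b_v=a_v^2/\theta^2<1$. Choose $\beta,\eta>0$ with
$$\max_v\frac{b_v}{2(1+b_v)}<\beta,\qquad\beta+d\eta<\frac14,$$
and set $\Omega_v(x)=\exp(\beta x_v^2+\eta|x_{\mathrm{pa}(v)}|^2)$. Then $\prod_v\Omega_v\in L^2$.

Let $\mathcal X_v$ be the Banach space of measurable maps $\kappa_v:\mathbb R^{\mathrm{pa}(v)}\to E_1$ with norm $\operatorname{ess\,sup}_x\|\kappa_v(x)\|_{E_1}/\Omega_v(x)$. A *kernel* is an element $\kappa=(\kappa_v)$ of $\prod_v\mathcal X_v$. It defines
$$T_\kappa:L^2\to E,\qquad T_\kappa\rho=\int\rho(x)\bigotimes_v\kappa_v(x)\,d\gamma(x).$$
This operator is multilinear in $(\kappa_v)$, and its Hilbert–Schmidt norm is at most $C\prod_v\|\kappa_v\|$.

The *transfer operator* is $L_\kappa=T_\kappa J$, acting on $E$. Let $K_\kappa$ be the transpose of $JT_\kappa$, acting on $L^2$. It has the same nonzero eigenvalues and multiplicities as $L_\kappa$. On product functions it is given by
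$$K_\kappa\Big(\bigotimes_v\varphi_v\Big)(x)=\prod_v\langle\kappa_v(x),\varphi_v\rangle. \tag{5}$$

For $g=(g_v)$ with complex $g_v\in L^\infty(\mathbb R^{\mathrm{pa}(v)})$, define
$$\kappa^g_v(x)=p_{a_vx_v+g_v(x)},$$
using (2) with $a=a_v$. We abbreviate $T_{\kappa^g}$ to $T_g$, and similarly for $L$ and $K$. For the real mechanisms $f$ of (1), $T_f$ maps the $\gamma$-density of $X_t$ to that of $X_{t+1}$.

**Lemma 2.** We have $\|\kappa_v^g(x)\|_{E_1}\le Ce^{\beta x_v^2}$, uniformly for $g$ in bounded sets. The map $g\mapsto\kappa^g$ is entire. If $g^{(n)}\to g$ boundedly and almost everywhere, then $T_{g^{(n)}}\to T_g$ in norm.

*Proof.* The bound is (3) with $b=b_v$ and $z=x_v+g_v(x)/a_v$. The map $y\mapsto p_y\in E_1$ is locally bounded and has polynomial coordinates, so it is entire. Expand it around $a_vx_v$. Cauchy's estimates and the bound show that the resulting power series in $g_v$ converges in $\mathcal X_v$, uniformly on bounded sets. The last claim follows by dominated convergence in the Hilbert–Schmidt norm. ∎

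### 5.2 Poles

Let $\Lambda(V)$ be the set of eigenvalues of $L_f$ other than $0$ and $1$. Write $P_\lambda$ for the Riesz projection at $\lambda$.

**Lemma 3.** The network (1) has a unique stationary law, with $\gamma$-density $\pi\in E$. The eigenvalue $1$ is simple, and $\Lambda(V)$ lies in the open unit disc. The SDF of $Z_t=\psi(X^v_t)$ continues meromorphically to $\mathbb C\setminus\{0\}$, and its pole set is contained in $\Lambda(V)$. At a simple $\lambda\in\Lambda(V)$ its residue is
$$\langle P_\lambda T_fM_\psi P_1\mathbf 1,\ \psi\rangle. \tag{6}$$

*Proof.* Since $K_f\mathbf 1=\mathbf 1$, the number $1$ is an eigenvalue and $L_f$ preserves integrals. The transition density is strictly positive. Therefore $\int|L_f\rho|\,d\gamma\le\int|\rho|\,d\gamma$, with equality only if $\rho$ has constant phase.

It follows that every eigenvector with $|\lambda|\ge1$ is a multiple of a probability density. This forces $\lambda=1$ and a one-dimensional eigenspace, spanned by a density $\pi$. There is no Jordan block, because every function in the range of $L_f-1$ has integral zero. Thus $P_1\rho=\langle\rho,\mathbf 1\rangle\pi$. A chain with a strictly positive transition density has at most one stationary law.

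For $\tau\ge1$, the Markov property gives $\mathbb E[Z_0Z_\tau]=\langle L_f^{\tau-1}T_fM_\psi\pi,\psi\rangle$. Subtracting $(\mathbb EZ_0)^2$ and summing,
$$\Gamma(z):=\sum_{\tau\ge1}C_Z(\tau)z^{-\tau}=\big\langle(z-L_f)^{-1}(1-P_1)T_fM_\psi\pi,\ \psi\big\rangle .$$
This function is meromorphic on $\mathbb C\setminus\{0\}$ and has no poles in $|z|\ge1$. The remaining claims follow from $S_Z(z)=C_Z(0)+\Gamma(z)+\Gamma(1/z)$. ∎

**Remark 1.** Every nonempty ancestral set $A$ carries a network of the form (1), which satisfies Postulate 1 if the whole network does. All our results therefore apply to it. We write $\Lambda(A)$ for its eigenvalue set and put $\Lambda(\emptyset)=\emptyset$. By (5), its operator $K$ is the restriction of $K_f$ to functions of $x_A$.

## 6 IDENTIFIABILITY RESULTS

Throughout this section Postulate 1 is assumed, and "almost surely" refers to the draw of the mechanisms.

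### 6.1 The number of eigenvalues

**Theorem 1. (Eigenvalue count)** List the nonzero eigenvalues of $L_f$ with multiplicity, in order of decreasing modulus. Under Postulate 1 the list is almost surely infinite, and there are $c,C>0$, depending on the network, such that
$$cn^{1/d}-C\le\log\frac1{|\lambda_n|}\le Cn^{1/d}\log^2n\qquad(n\ge2).$$

*Proof.* Fix a real bounded $g$ and a number $R>0$. Consider the operators $L_{tg}$ for complex $|t|\le2R$, padding their eigenvalue lists with zeros if necessary. The norms $\|T_{tg}\|$ are bounded, so (4) and Weyl's inequality give
$$|\lambda_n(t)|\le Ce^{-cn^{1/d}} \tag{7}$$
uniformly in $t$. This proves the left inequality for every network.

Let $B_n(t)$ be the $n$-th elementary symmetric function of the numbers $\lambda_j(t)^2$. It is entire, because $t\mapsto L_{tg}^2$ is entire with values in the trace class. By (7),
$$|B_n(t)|\le\prod_j(1+|\lambda_j(t)|^2)\le C_1\qquad(|t|\le2R),$$
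with $C_1$ independent of $n$.

By (2), $L_0H_k=\big(\prod_va_v^{k_v}\big)H_k$. So all terms of $B_n(0)$ are positive. Since no $a_v$ is zero, the largest term is at least $\exp(-Cn^{1+1/d})$. Lemma 1, applied to $B_n(2Rt)/C_1$, now gives
$$\int_{-R}^R\log\frac{C_1}{|B_n(t)|}\,dt\le Cn^{1+1/d}.$$
Divide by $n^{1+1/d}\log^2n$ and sum over $n=2,4,8,\dots$. The integrands are nonnegative and the sum is finite. Hence, for almost every $t\in[-R,R]$ and all these $n$,
$$|B_n(t)|\ge\exp\big(-C(t)\,n^{1+1/d}\log^2n\big). \tag{8}$$

For real $t$, all eigenvalues have modulus at most $1$. Each term of $B_{2n}$ involves at least $n$ indices larger than $n$. Therefore
$$|B_{2n}(t)|\le|\lambda_n(t)|^n\prod_j(1+|\lambda_j(t)|)\le C|\lambda_n(t)|^n.$$
With (8), this gives the right inequality when $n$ is a power of two. Monotonicity extends it to all $n\ge2$.

Finally, condition on all $\xi_{v,j}$. Since $R$ was arbitrary, (8) holds at almost every point of each line through the origin in the space of amplitudes $(R_v)\in\mathbb R^d$. The set where it holds is Borel, so by polar coordinates it has full Lebesgue measure. The vector $(R_v)$ has a density, which completes the proof. ∎

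### 6.2 From Gaussian mechanisms to arbitrary kernels

We next need to exclude exact coincidences, such as a double eigenvalue or a vanishing residue. These are hard to study within the model (1). The following lemma lets us leave the model: a holomorphic identity that holds with positive probability must also hold for nearby signed kernels on the same graph.

Call a kernel *elementary* if each $\kappa_v$ takes finitely many values and $\langle\kappa_v(x),\mathbf 1\rangle=1$ for all $x$.

**Lemma 4. (Genericity)** Let $\Psi$ be a holomorphic function on an open set of pairs of bounded operators on $E$. Put
$$\Phi(\kappa)=\Psi(T_\kappa J,\ T_\kappa M_\psi),$$
and let $\mathcal U$ be the open set of kernels on which this is defined. Suppose that for every real bounded continuous $f$ with $\kappa^f\in\mathcal U$, the kernel $\kappa^f$ is a limit of elementary kernels at which $\Phi\ne0$. Then under Postulate 1,
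$$\mathbb P\big(\kappa^f\in\mathcal U\ \text{ and }\ \Phi(\kappa^f)=0\big)=0.$$

*Proof.* The function $F(g)=\Phi(\kappa^g)$ is holomorphic on its domain. Fix $f$ as in the statement. We first show that $F$ and its iterated derivatives in the directions $e_{v,j}$ cannot all vanish at $f$. Suppose that they do.

*Step 1: $F$ vanishes near $f$.* By Lemma 2, $F$ is continuous under bounded almost everywhere convergence within a small ball around $f$. By Cauchy's formula, each derivative $D^kF(f)[\delta_1,\dots,\delta_k]$ has the same continuity in each argument.

By the Radon–Nikodym theorem, a linear functional on $L^\infty$ with this continuity is integration against an integrable function. If it annihilates a total sequence, it is zero. We can therefore replace the directions $e_{v,j}$ by arbitrary bounded functions, one argument at a time. All derivatives of $F$ at $f$ vanish.

Choose a product of open balls $\mathcal B\subset\mathcal U$ centred at $\kappa^f$. There is $\varepsilon>0$ such that $\kappa^g\in\mathcal B$ and $F(g)=0$ whenever $\max_v\|g_v-f_v\|_\infty<\varepsilon$.

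*Step 2: $\Phi$ vanishes on mixtures.* For each $v$, take finitely many functions $g_{v,i}$ within distance less than $\varepsilon$ of $f_v$, and weights $\alpha_{v,i}\ge0$ with sum $1$. Split $[0,1)$ into intervals $I_{v,i}$ of lengths $\alpha_{v,i}$. Define
$$g^{(n)}_v(x)=g_{v,i}(x)\quad\text{when}\quad nx_v\bmod1\in I_{v,i}.$$
This is a function of $x_{\mathrm{pa}(v)}$ because $v\in\mathrm{pa}(v)$. By Step 1, $F(g^{(n)})=0$.

For a multi-index $\mathbf i=(i_v)$, put $g_{\mathbf i}=(g_{v,i_v})$. Let $A_{n,\mathbf i}$ be multiplication by $\prod_v1_{I_{v,i_v}}(nx_v\bmod1)$ on $L^2$. Then
$$T_{g^{(n)}}=\sum_{\mathbf i}T_{g_{\mathbf i}}A_{n,\mathbf i}.$$
By periodic averaging, $A_{n,\mathbf i}$ tends to the scalar $\prod_v\alpha_{v,i_v}$ in the weak operator topology. Composing on both sides with compact operators turns this into norm convergence.

The operators $T_{g_{\mathbf i}}$, $J$ and $M_\psi$ are compact. By multilinearity, $T_{g^{(n)}}J\to T_{\bar\kappa}J$ and $T_{g^{(n)}}M_\psi\to T_{\bar\kappa}M_\psi$ in norm, where
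$$\bar\kappa_v=\sum_i\alpha_{v,i}\,\kappa_v^{g_{v,i}}.$$
Since $\bar\kappa\in\mathcal B$, we obtain $\Phi(\bar\kappa)=0$.

*Step 3: $\Phi$ vanishes on nearby elementary kernels.* Let $\mathcal D_v\subset\mathcal X_v$ be the closed linear span of the differences $\kappa^g_v-\kappa^f_v$ with $\|g_v-f_v\|_\infty<\varepsilon$. By Step 2, $\Phi$ vanishes when finitely many such differences are added to $\kappa^f$ with small positive coefficients. By the identity theorem, convexity of $\mathcal B$ and continuity,
$$\Phi=0\quad\text{on}\quad\mathcal B\cap\Big(\kappa^f+\prod_v\mathcal D_v\Big). \tag{9}$$

Since $g\mapsto\kappa^g$ is entire, a continuous functional that annihilates $\mathcal D_v$ annihilates $\kappa_v^g-\kappa_v^f$ for every bounded $g$. By Hahn–Banach, all these differences lie in $\mathcal D_v$.

Take $g_v=(y-a_vx_v)1_B$, where $B\subset\mathbb R^{\mathrm{pa}(v)}$ is a bounded Borel set and $y\in\mathbb R$. Comparing two values of $y$ shows that $1_B\cdot(p_y-p_{y'})\in\mathcal D_v$.

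The differences $p_y-p_{y'}$ span a dense subspace of $\{u\in E_1:\langle u,\mathbf 1\rangle=0\}$. Indeed, suppose a continuous functional $\phi$ on $E_1$ is constant on the $p_y$. By (2), the series $\sum_ka_v^k\phi(H_k)H_k$ then converges pointwise to a constant. It also converges in $L^2$, because $|a_v|<\theta$. So $\phi(H_k)=0$ for all $k\ge1$.

Thus $1_B\cdot u\in\mathcal D_v$ for every $u\in E_1$ with integral zero. This extends to unbounded $B$, because $\Omega_v(x)\to\infty$ as $|x_{\mathrm{pa}(v)}|\to\infty$. Hence $\prod_v\mathcal D_v$ contains the difference of any two elementary kernels.

By hypothesis $\kappa^f$ is a limit of elementary kernels, so every elementary kernel lies in $\kappa^f+\prod_v\mathcal D_v$. Now (9) contradicts the hypothesis.

*Step 4: probability zero.* Suppose $\kappa^f\in\mathcal U$ and $F(f)=0$. By Steps 1–3, there are an iterated derivative $\tilde F$ of $F$ in the directions of the Postulate, possibly of order zero, and an index $(v,j)$ such that
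$$\tilde F(f)=0,\qquad D\tilde F(f)[e_{v,j}]\ne0.$$
There are countably many choices of $\tilde F$ and $(v,j)$. Fix one, and condition on all random variables except $\xi_{v,j}$. Almost surely $R_v\neq0$. The values of $\xi_{v,j}$ that satisfy both relations are then simple zeros of an analytic function of one variable, so they form a countable set. This set has probability zero because $\xi_{v,j}$ has no atoms. ∎

### 6.3 Simplicity of the eigenvalues

Partition $\mathbb R$ into finitely many intervals of positive length, called *cells*. A product $\alpha=\prod_v\alpha_v$ of cells is a *box*. Let $\mathcal C$ be the space of functions that are constant on boxes.

A *step kernel* is an elementary kernel that is constant on boxes. For such a kernel put
$$Q_v(\alpha,I)=\langle\kappa_v(\alpha),1_I\rangle,\qquad Q(\alpha,\alpha')=\prod_vQ_v(\alpha,\alpha_v').$$
By (5), $K_\kappa$ maps $L^2$ into $\mathcal C$ and acts on $\mathcal C$ as the matrix $Q$. Hence $L_\kappa$ and $Q$ have the same nonzero eigenvalues and multiplicities.

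**Lemma 5. (Finite approximation)** Let $f$ be real, bounded and continuous, let $\psi$ be a sensor, and let $q\ge1$. Every neighbourhood of $\kappa^f$ contains a step kernel such that:

1. $\psi$ is not almost everywhere constant on some cell $I_*$;
2. $Q$ is invertible and has positive entries;
3. $Q^q$ has distinct eigenvalues;
4. no right eigenvector of $Q$ has a zero entry.

*Proof.* The map $\kappa^f_v$ is continuous, and by Lemma 2 the ratio $\|\kappa_v^f(x)\|/\Omega_v(x)$ tends to zero at infinity. Take two half-lines together with a fine subdivision of a long interval. On each bounded product of cells in $\mathbb R^{\mathrm{pa}(v)}$, replace $\kappa_v^f$ by its value at one point. On the unbounded ones, replace it by the density $\mathbf 1$. This gives arbitrarily close step kernels with $Q>0$.

Since $\mathbb R$ is connected, there is a point in no neighbourhood of which $\psi$ is almost everywhere constant. Keeping this point in the interior of a cell gives (1).

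Consider the affine space of real arrays $(Q_v)$ that have row sums $1$ and in which $Q_v(\alpha,\cdot)$ depends only on $\alpha_{\mathrm{pa}(v)}$. Using a dual family of the functions $1_I$, any small change within this space can be realized by a small change of the step kernel.

Invertibility, (3) and (4) follow if the following polynomials on this space are nonzero: $\det Q$, the discriminant of the characteristic polynomial of $Q^q$, and for each box $\alpha$ the determinant of the matrix with rows $Q^j(\alpha,\cdot)$, $0\le j<\dim\mathcal C$. For the last one, note that an eigenvector vanishing at $\alpha$ lies in the kernel of that matrix. It suffices to show that none of these polynomials vanishes identically.

Let $Q_v$ depend only on $\alpha_v$, and take $Q_v=UD_vU^{-1}$. Here $U$ is invertible, has no zero entry, and has first column $\mathbf 1$. The diagonal matrix $D_v$ has first entry $1$, and its other entries are reciprocals of primes, with no prime used twice in the network. Then $Q=\bigotimes_vQ_v$ has distinct positive eigenvalues, and its eigenvectors have no zero entries. So all the polynomials are nonzero at this point, the last ones by the Vandermonde determinant. ∎

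**Theorem 2. (No coincidences)** Under Postulate 1, almost surely all nonzero eigenvalues of $L_f$ are simple, and $\lambda\mapsto\lambda^q$ is injective on them for every $q\ge1$.

*Proof.* Fix $q$, an integer $m\ge2$, and a disc $\Delta$ with rational centre and radius such that $0\notin\bar\Delta$. Consider the operators $L$ for which $L^q$ has no spectrum on $\partial\Delta$ and has a Riesz projection $P$ of rank $m$ for $\Delta$. On this open set define
$$\Psi(L)=\det\big[\operatorname{tr}(L^{q(i+j)}P)\big]_{0\le i,j<m}=\prod_{i<j}(z_i-z_j)^2,$$
where $z_1,\dots,z_m$ are the eigenvalues of $L^q$ in $\Delta$.

This function is holomorphic. It is nonzero at the step kernels of Lemma 5 that lie in its domain. By Lemma 4, applied with any sensor, it vanishes at $L_f$ with probability zero. A countable union over $(q,m,\Delta)$ shows that all nonzero eigenvalues of all powers $L_f^q$ are almost surely simple. ∎

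**Corollary 1.** Under Postulate 1, almost surely, for all ancestral sets $A$ and $B$,
$$\dim\Lambda(A)=|A|\qquad\text{and}\qquad\Lambda(A)\cap\Lambda(B)=\Lambda(A\cap B).$$

*Proof.* For nonempty $A$ and large $\ell$, Theorems 1 and 2 give
$$c\,(\ell/\log^2\ell)^{|A|}\le\mathcal N(\Lambda(A),\ell)\le C\ell^{|A|},$$
which proves the first claim.

Remark 1 gives $\Lambda(A\cap B)\subset\Lambda(A)\cap\Lambda(B)$. Conversely, let $\lambda\in\Lambda(A)\cap\Lambda(B)$. Then $K_f$ has a $\lambda$-eigenfunction depending only on $x_A$ and another depending only on $x_B$. By simplicity they are proportional. Since $\gamma$ is a product measure, they depend only on $x_{A\cap B}$. They are not constant, because $\lambda\ne1$. Thus $\lambda\in\Lambda(A\cap B)$. ∎

### 6.4 Every upstream eigenvalue is a pole

It remains to show that the residues (6) do not vanish. We use the position of each node within its cell as a set of registers. The registers pass a message along the edges of $G$ to the sensor, and they leave the dynamics of the cells, and hence the eigenvalue, unchanged.

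**Theorem 3. (Visibility)** Fix a node $v$ and a sensor $\psi$. Under Postulate 1, the pole set of the SDF of $\psi(X^v_t)$ is almost surely equal to $\Lambda(\mathrm{an}(v))$.

*Proof.* By Remark 1 we may assume $V=\mathrm{an}(v)$. Fix disjoint rational discs $\Delta$ and $\Delta_1$, with $1\in\Delta_1$, whose closures avoid $0$. On the open set where both Riesz projections of $L$ are defined and have rank one, put
$$\Psi(L,L')=\langle P_\Delta L'P_{\Delta_1}\mathbf 1,\ \psi\rangle.$$
By Theorem 2 and Lemma 3, almost surely every residue (6) equals $\Phi(\kappa^f)$ for one of these countably many functions. So it suffices to verify the hypothesis of Lemma 4.

Let $\kappa\in\mathcal U$ be a step kernel from Lemma 5 with $q=1$. Let $\lambda$ be the eigenvalue of $Q$ in $\Delta$, with right eigenvector $r\in\mathcal C$. We construct elementary kernels $\kappa^\varepsilon\to\kappa$ with $\Phi(\kappa^\varepsilon)\neq0$.

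*Registers.* For each node $w$, choose measurable functions $\zeta_{w,1},\dots,\zeta_{w,d}$ on $\mathbb R$, each taking finitely many values, such that for every cell $I$:

* $\langle\kappa_w(\alpha),1_I\zeta_{w,j}\rangle=0$ for all boxes $\alpha$ and all $j$;
* their restrictions to $I$ are linearly independent modulo the span of $1$ and $\psi$.

This is possible because the first condition imposes finitely many linear constraints on an infinite-dimensional space.

Consider the family consisting of all $1_I$, all $1_I\zeta_{w,j}$, and those $1_I\psi$ for which $\psi$ is not almost everywhere constant on $I$. It is linearly independent, so it has a dual family. Let $u_{w,j,I}$ be the member dual to $1_I\zeta_{w,j}$. For $w=v$, let $u_*$ be the member dual to $1_{I_*}\psi$.

*Messages.* For $w\ne v$, let $w^+$ be a child of $w$ that is one step closer to $v$. Put $v^+=v$. Define $U_0=\{v\}$ and $U_{j+1}=\{w:w^+\in U_j\}$. Then $U_d=V$.

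Let $\chi_w$ be functions on $\mathbb R$ that are constant on cells, to be chosen later. Put $\chi(x)=\prod_w\chi_w(x_w)$ and
$$m_{w,j}(x)=\prod_{u:\,u^+=w}\zeta_{u,j+1}(x_u)\quad(0\le j<d),\qquad m_{w,d}(x)=\chi_w(x_w),$$
where an empty product is $1$. Each $m_{w,j}$ depends only on $x_{\mathrm{pa}(w)}$.

Set $\Theta_j=\prod_{w\in U_j}\zeta_{w,j}(x_w)$ for $1\le j\le d$, and $\Theta_{d+1}=\chi$. Then
$$\prod_{w\in U_j}m_{w,j}=\Theta_{j+1}\qquad(0\le j\le d).$$

*The perturbed kernel.* For $x$ in the box $\alpha$, define
$$\kappa^\varepsilon_w(x)=\kappa_w(\alpha)+\varepsilon\sum_{j=1}^dm_{w,j}(x)\sum_IQ_w(\alpha,I)\,u_{w,j,I}+\varepsilon\,1_{\{w=v\}}\,m_{v,0}(x)\,Q_v(\alpha,I_*)\,u_* .$$
By duality,
$$\begin{aligned}
\langle\kappa_w^\varepsilon(x),1_I\rangle&=Q_w(\alpha,I),\\
\langle\kappa_w^\varepsilon(x),1_I\zeta_{w,j}\rangle&=\varepsilon\,Q_w(\alpha,I)\,m_{w,j}(x),\\
\langle\kappa_v^\varepsilon(x),1_I\psi\rangle&=\langle\kappa_v(\alpha),1_I\psi\rangle+\varepsilon\,1_{\{I=I_*\}}\,Q_v(\alpha,I)\,m_{v,0}(x).
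\end{aligned}$$
In particular $\kappa^\varepsilon$ is elementary. It lies in $\mathcal U$ for small $\varepsilon$.

Write $K_\varepsilon=K_{\kappa^\varepsilon}$, $\psi=\psi(x_v)$ and $1_*=1_{I_*}(x_v)$. Apply (5) to the indicator of a box, and extend by linearity. For all $\varphi\in\mathcal C$ and $1\le j\le d$ we get
$$\begin{aligned}
K_\varepsilon\varphi&=Q\varphi,\\
K_\varepsilon(\varphi\,\Theta_j)&=\varepsilon^{|U_j|}(Q\varphi)\,\Theta_{j+1},\\
K_\varepsilon(\varphi\psi)&=K_\kappa(\varphi\psi)+\varepsilon\,Q(\varphi1_*)\,\Theta_1 .
\end{aligned}$$
Since $K_\kappa(\varphi\psi)\in\mathcal C$, iteration gives
$$K_\varepsilon^{d+1}(\varphi\psi)=Q^dK_\kappa(\varphi\psi)+\varepsilon^M\chi\,Q^{d+1}(\varphi1_*),\qquad M=\sum_{j=0}^d|U_j|. \tag{10}$$
The right side lies in $\mathcal C$.

*The residue.* We have $K_\varepsilon r=\lambda r$ and $K_\varepsilon\mathbf 1=\mathbf 1$. So the rank-one projections of $L_{\kappa^\varepsilon}$ have the form
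$$P_\Delta\rho=\langle\rho,r\rangle\mu_\varepsilon,\qquad P_{\Delta_1}\rho=\langle\rho,\mathbf 1\rangle\pi_\varepsilon.$$
Here $\mu_\varepsilon$ and $\pi_\varepsilon$ are eigenvectors for $\lambda$ and $1$, with $\langle\mu_\varepsilon,r\rangle=\langle\pi_\varepsilon,\mathbf 1\rangle=1$. Consequently
$$\Phi(\kappa^\varepsilon)=\lambda\,\langle\pi_\varepsilon,r\psi\rangle\,\langle\mu_\varepsilon,\psi\rangle .$$

As functionals on $\mathcal C$, $\mu_\varepsilon$ and $\pi_\varepsilon$ are normalized left eigenvectors of $Q$. The eigenvalues of $Q$ are simple, so these functionals do not depend on $\varepsilon$. Call them $\bar\mu$ and $\bar\pi$. Applying (10) with $\varphi=r$ and with $\varphi=\mathbf 1$ gives
$$\begin{aligned}
\langle\pi_\varepsilon,r\psi\rangle&=\text{const}+\varepsilon^M\,\bar\pi\big(\chi\,Q^{d+1}(r1_*)\big),\\
\lambda^{d+1}\langle\mu_\varepsilon,\psi\rangle&=\text{const}+\varepsilon^M\,\bar\mu\big(\chi\,Q^{d+1}1_*\big).
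\end{aligned}$$

Both coefficients of $\varepsilon^M$ are multilinear forms in $(\chi_w)$. To see that neither form is zero, let $\chi$ run through the indicators of boxes. For the first form, $\bar\pi$ has positive entries by Perron–Frobenius, and $Q^{d+1}(r1_*)\ne0$ by parts 2 and 4 of Lemma 5. For the second, $Q^{d+1}1_*$ is positive everywhere and $\bar\mu\ne0$.

We can therefore choose $(\chi_w)$ so that both coefficients are nonzero. Then $\Phi(\kappa^\varepsilon)$ agrees with a nonzero polynomial for small $\varepsilon$, so it is nonzero for all sufficiently small $\varepsilon\ne0$. This verifies the hypothesis of Lemma 4. ∎

### 6.5 Counting causes

The three theorems combine into the main result.

**Theorem 4. (Power spectra count common ancestors)** Let (1) be a network on a finite directed graph with all self-loops, with $0<|a_v|<1$, $\sigma_v>0$ and independent Gaussian noise. Fix sensors $\psi_v$, and draw the mechanisms according to Postulate 1. Then almost surely the following hold, simultaneously for all filters $h^v$, noises $W^v$ and common factors $q$ allowed by Definition 2.

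1. The SDF of each recording $Y^v$ continues meromorphically to $\mathbb C\setminus\{0\}$. Let $\mathcal P_v$ be its pole set.
2. For every nonempty $O\subset V$,
$$\dim\bigcap_{v\in O}\mathcal P_v=\Big|\bigcap_{v\in O}\mathrm{an}(v)\Big|.$$
If the right side is zero, there are only finitely many common poles.
3. A node $u$ is an ancestor of $v$ if and only if $\mathcal P_u\setminus\mathcal P_v$ is finite.

*Proof.* Work on the event of probability one on which Theorem 2, Corollary 1 and Theorem 3 hold. This event does not involve $h^v$, $W^v$ or $q$.

Let $S_v$ be the SDF of $\psi_v(X^v)$, and let $\hat h^v(z)=\sum_\tau h^v_\tau z^{-\tau}$. On the unit circle,
$$S_{Y^v}(z^q)=\frac1q\sum_{\omega^q=1}\hat h^v(\omega z)\,\hat h^v\big(1/(\omega z)\big)\,S_v(\omega z)+S_{W^v}(z^q).$$
The right side is meromorphic on $\mathbb C\setminus\{0\}$ and invariant under $z\mapsto\omega z$. This proves part 1.

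Outside a finite set of points $z$, all the filter factors are finite and nonzero, and $S_{W^v}(z^q)$ is finite. Let $z$ be such a point of the punctured unit disc. By Theorem 3, the summand indexed by $\omega$ has a pole at $z$ exactly when $\omega z\in\Lambda(\mathrm{an}(v))$. By Theorem 2 this happens for at most one $\omega$, so no cancellation is possible. Therefore $\mathcal P_v$ differs from $\{\lambda^q:\lambda\in\Lambda(\mathrm{an}(v))\}$ by a finite set.

The map $\lambda\mapsto\lambda^q$ is injective on $\Lambda(V)$, so it preserves intersections and counting dimension. Part 2 now follows from Corollary 1.

If $u\in\mathrm{an}(v)$, then $\Lambda(\mathrm{an}(u))\subset\Lambda(\mathrm{an}(v))$, so $\mathcal P_u\setminus\mathcal P_v$ is finite. Otherwise $\mathrm{an}(u)\cap\mathrm{an}(v)$ is a proper subset of $\mathrm{an}(u)$. Then $\dim(\mathcal P_u\cap\mathcal P_v)<\dim\mathcal P_u$, so $\mathcal P_u\setminus\mathcal P_v$ is infinite. ∎

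## 7 THE INFERENCE RULE

Theorem 4 gives a rule that uses no knowledge of the prior, the sensors or the number of hidden nodes. Let $V_{\rm obs}$ be the set of recorded nodes. For nonempty $O\subset V_{\rm obs}$, put $D_O=\dim\bigcap_{v\in O}\mathcal P_v$.

**Corollary 2.** Under the assumptions of Theorem 4, almost surely $D_v=|\mathrm{an}(v)|$, and the relation between two distinct recorded nodes is given by this table.

| Dimensions | Causal relation |
|---|---|
| $D_{uv}=D_u<D_v$ | $u$ is an ancestor of $v$, and not conversely |
| $D_{uv}=D_v<D_u$ | $v$ is an ancestor of $u$, and not conversely |
| $D_{uv}=D_u=D_v$ | each is an ancestor of the other |
| $0<D_{uv}<\min(D_u,D_v)$ | neither is an ancestor of the other, and they have $D_{uv}$ common ancestors |
| $D_{uv}=0$ | they have no common ancestor, so $X^u$ and $X^v$ are independent |

Moreover, for nonempty $O\subset V_{\rm obs}$, the number of nodes whose set of recorded descendants is exactly $O$ equals
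$$\sum_{O\subset O'\subset V_{\rm obs}}(-1)^{|O'\setminus O|}D_{O'}.$$

*Proof.* We have $u\in\mathrm{an}(v)$ exactly when $|\mathrm{an}(u)\cap\mathrm{an}(v)|=|\mathrm{an}(u)|$. Disjoint ancestral sets are independent by uniqueness of the stationary law. The table now follows from Theorem 4, and the last formula is inclusion–exclusion. ∎

For finite recordings, Doob's argument [20] gives consistency in the Bayesian sense.

**Corollary 3.** Fix $V_{\rm obs}$. Take as prior a countable mixture of models satisfying the assumptions of Theorem 4, for instance one for each finite graph with self-loops that contains $V_{\rm obs}$. Take any prior, on a standard Borel space, for the filters, the laws of the measurement noises and $q$, such that the recordings are ergodic. Observe each recording for $n$ steps, either simultaneously or in independent runs of the same network. Then the posterior probability of the true ancestral relation on $V_{\rm obs}$, and of the true numbers of common ancestors, tends to one almost surely.

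*Proof.* By the ergodic theorem, the infinite recordings determine their autocovariances. By Theorem 4, on a Borel set of parameters of full prior measure, different values of the ancestor counts give different autocovariances. By Lusin's separation theorem, the counts are then almost surely a Borel function of the autocovariances. Lévy's zero–one law gives the convergence, and the counts determine the ancestral relation. ∎

## 8 DISCUSSION AND OUTLOOK

For the networks (1) with mechanisms drawn as in Postulate 1, marginal power spectra determine which recorded nodes influence which, and how many nodes lie upstream of each group of them. This extends the programme of [1] from a noise-free linear pair to nonlinear noisy networks with feedback and hidden causes. Nonlinearity is also what makes the result insensitive to measurement. A finite linear autoregressive network has finitely many poles, and rational filters can remove them all. The networks studied here have infinitely many, and their rate of accumulation records the number of ancestors.

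The result has limits. It concerns ancestry, and it does not separate direct from indirect edges. The counting dimension depends on poles near the origin, which contribute very little to the autocovariance. We expect its estimation to need very long recordings, and Corollary 3 gives no rate. Quantitative lower bounds on the residues in Theorem 3 would be a first step towards rates and a statistical test.

The proofs also use discrete time, a self-loop at every node and Gaussian noise of positive variance. The smoothness of the noise fixes the exponent in Theorem 1, so other noise laws may give other exponents. Whether the inclusion of pole sets still characterizes ancestry for noise-free chaotic networks, or in continuous time, remains open.

## REFERENCES

[1] Thesis introducing the Spectral Independence Criterion (the source manuscript for this paper); see the chapters "ICM for Linear Systems", "Identifiability Results" and "Discussion and Outlook".

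[2] N. Shajarisales, D. Janzing, B. Schölkopf, M. Besserve. Telling cause from effect in deterministic linear dynamical systems. ICML 2015. arXiv:1503.01299.

[3] M. Besserve, N. Shajarisales, D. Janzing, B. Schölkopf. Cause-effect inference through spectral independence in linear dynamical systems: theoretical foundations. CLeaR 2022. arXiv:2110.15595.

[4] D. Janzing, B. Schölkopf. Causal inference using the algorithmic Markov condition. *IEEE Trans. Inform. Theory* 56, 2010.

[5] C. W. J. Granger. Investigating causal relations by econometric models and cross-spectral methods. *Econometrica* 37, 1969.

[6] J. Peters, D. Janzing, B. Schölkopf. Causal inference on time series using structural equation models. arXiv:1207.5136.

[7] P. Geiger, K. Zhang, M. Gong, D. Janzing, B. Schölkopf. Causal inference by identification of vector autoregressive processes with hidden components. arXiv:1411.3972.

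[8] N.-D. Reiter, J. Wahl, A. Gerhardus, J. Runge. Causal inference on process graphs, Part II: causal structure and effect identification. arXiv:2406.17422.

[9] G. Sugihara et al. Detecting causality in complex ecosystems. *Science* 338, 2012.

[10] Z. Benkő et al. Complete inference of causal relations between dynamical systems. arXiv:1808.10806.

[11] D. Ruelle. Resonances of chaotic dynamical systems. *Phys. Rev. Lett.* 56, 1986.

[12] M. D. Chekroun, A. Tantet, H. A. Dijkstra, J. D. Neelin. Ruelle–Pollicott resonances of stochastic systems in reduced state space. Part I: Theory. arXiv:1912.03170.

[13] T. Christiansen. Several complex variables and the distribution of resonances in potential scattering. *Comm. Math. Phys.* 259, 2005.

[14] O. F. Bandtlow, F. Naud. Lower bounds for the Ruelle spectrum of analytic expanding circle maps. arXiv:1605.06247.

[15] K. Uhlenbeck. Generic properties of eigenfunctions. *Amer. J. Math.* 98, 1976.

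[16] J. Warga. *Optimal Control of Differential and Functional Equations.* Academic Press, 1972.

[17] T. Kato. *Perturbation Theory for Linear Operators.* Springer, 1966.

[18] B. Simon. *Trace Ideals and Their Applications*, 2nd ed. AMS, 2005.

[19] B. R. Hunt, T. Sauer, J. A. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* 27, 1992.

[20] J. L. Doob. Application of the theory of martingales. In *Le calcul des probabilités et ses applications*, CNRS, 1949.
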